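# Full-Graph and Mini-Batch GNN Training without Realizability: Global Convergence on One-Hot Labels at Every Batch Size and Fan-Out Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) are trained on the full graph or on mini-batches with batch size $b$ and fan-out size $\beta$. Liu, Zheng, Su and Wu bound the number of iterations of both approaches for a one-layer ReLU GNN with Gaussian features and the mean square error (MSE). Their proof requires labels that are the outputs of a ReLU teacher on the sampled graph, which excludes the one-hot labels of node classification. We ask: *1) Does training still find a global minimum on one-hot labels? 2) How do $b$ and $\beta$ affect its speed?*

We answer both questions for a family of labels that contains ReLU teachers and one-hot argmax teachers, evaluated on the full graph. Our findings are: 1) on every graph and at every fan-out size, the non-convex expected loss has exactly one local minimizer; 2) full-graph training comes within $\epsilon^2$ of the minimum in $O(\log(1/\epsilon))$ iterations; 3) mini-batch training needs $O(\sqrt{d/\beta}\log(1/\epsilon))+\tilde O(M^2d/(b\beta\epsilon^2))$ iterations, where $d$ is the maximum degree and $M$ bounds a per-node gradient. The guarantees also hold when one fixed feature matrix is reused throughout training, given enough training nodes.

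## 1 INTRODUCTION

Full-graph training aggregates all neighbors of all training nodes in every iteration. Mini-batch training uses $b$ nodes and at most $\beta$ neighbors of each. Liu et al. [15] compare the two for a one-layer ReLU GNN with $K$ outputs. Their main theorem states that the loss falls below $\epsilon^2$ after
$$\log(K/\epsilon)\cdot O\big(K^2\,o(b^{3/2})\,\beta^{-1/2}\epsilon^{-2}\big)$$
iterations. A later version [16] gives $O(n_{\rm train}K^2b^{5/2}\beta^{-1/2}\epsilon^{-2}\log(K/\epsilon))$ for the same target.

The loss in [15] is defined with one-hot labels, but the proof (their Eq. (8)) substitutes the outputs of a ReLU teacher that sees the same sampled neighbors as the student. This makes the problem *realizable*: some parameter has zero loss. Node classification violates realizability in two ways. A ReLU cannot reproduce a one-hot label, and the label of a node does not change when its neighbors are resampled.

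**Research questions.** *1) Can these two mismatches trap training in a suboptimal local minimum? 2) If not, how many iterations are needed for given $b$ and $\beta$?* Our contributions are as follows.

▹ We prove that the expected loss has a unique local minimizer, for every graph and every neighbor sampler, when the labels come from an argmax teacher or a ReLU teacher.

▹ We prove that the last iterate of gradient descent (GD) or stochastic gradient descent (SGD) approaches this minimizer to any prescribed accuracy. General guarantees for gradient training of a non-realizable ReLU reach only a constant multiple of the minimum loss. To our knowledge, our result is new even on a graph without edges.

▹ We extend the analysis from gradients averaged over the feature distribution, as in [15], to gradients computed on a single feature matrix.

▹ In the setting of [15], our theorem gives $O(\log(rK/\epsilon))$ iterations for all $b$ and $\beta$, where $r$ is the feature size.

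## 2 BACKGROUND AND MOTIVATION

### 2.1 Convergence of GNN Training

Awasthi et al. [1] analyze GD for one-round ReLU GNNs with a teacher, and [15, 16] adapt their approach to irregular graphs and mini-batches. Zhang et al. [26] prove linear convergence from a tensor initialization when the model is well specified. For general GNNs, Cong et al. [4] bound gradient norms under sampling, and Wang et al. [24] bound the bias of the sampled objective. These results do not give global optimality for a misspecified nonlinear GNN.

### 2.2 Motivations and Challenges

*2.2.1 Motivation: Known single-neuron guarantees do not suffice.* Each output of a one-layer GNN is a single neuron. Linear convergence for a realizable ReLU neuron is well understood [13, 21, 25]. For arbitrary labels, gradient methods reach loss $O(\sqrt{\mathrm{OPT}})$ [8] or $O(\mathrm{OPT})$ [2, 6], where OPT is the minimum loss.

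Such guarantees say little about classification. For two classes and full-graph training on a regular graph, Theorem 1 below gives $\mathrm{OPT}=1/2-1/\pi$, so the zero matrix is already within a factor 3 of optimal. On the other hand, reaching $\mathrm{OPT}+\epsilon$ for arbitrary labels is computationally hard, even with Gaussian inputs [5, 10]. Some structure is therefore necessary.

The closest landscape result we know is that of Şimşek et al. [20], who find the critical points of one neuron fitted to a sum of orthonormal teacher neurons. Li et al. [14] classify the stationary points of a well-specified two-neuron model. Neither covers class labels or neighbor sampling.

*2.2.2 Challenges.* The dual activation formula used in [1, 15] is unavailable for a general decision region. Under sampling, the minimizer has no known closed form. Moreover, nodes of different degrees lose different amounts of information, so the argument must tolerate an arbitrary mixture of sampling rates.

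## 3 PRELIMINARIES

### 3.1 Notation

The graph is undirected, with $n$ nodes, maximum degree at most $d\ge1$, and $N$ training nodes. The feature matrix is $\mathbf X\in\mathbb R^{n\times r}$ with $r\ge2$. The aggregation vector $\mathbf a_i\in\mathbb R^n$ is positive on $i$ and its neighbors and zero elsewhere. This covers GCN, mean and sum aggregation. Put $\mathbf u_i=\mathbf X^\top\mathbf a_i/\|\mathbf a_i\|$.

A *draw* is a pair $(i,\mathbf a')$, independent of $\mathbf X$ and with finitely many possible values. Here $i$ is a uniform training node, and $\mathbf a'\neq0$ is a nonnegative vector supported on $i$ and its neighbors. *Uniform neighbor sampling* with $\beta\le d$ restricts $\mathbf a_i$ to $i$ and $\min\{\beta,\deg i\}$ uniformly chosen neighbors, and may rescale it by a factor depending on $i$.

With $\sigma(x)=\sqrt2\max(x,0)$ and $\mathbf W\in\mathbb R^{K\times r}$, the expected training loss is
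$$L(\mathbf W)=\tfrac12\,\mathbb E\,\|\sigma(\mathbf W\mathbf X^\top\mathbf a')-\mathbf y_i\|^2=\sum_{j=1}^K L_j(\mathbf w_j).$$
The expectation is over $\mathbf X$ and the draw, so $L$ depends on the sampler. Let $\Gamma=\mathbb E\|\mathbf a'\|^2$. We use the learning rate $\eta/\Gamma$ and set $\sigma'(0)=0$.

*Full-graph training* takes $\mathbf a'=\mathbf a_i$ and averages the gradient over all training nodes. *Mini-batch training* averages it over $b$ fresh independent draws. We consider two models of the gradient:

- **Expected features:** each gradient is averaged over $\mathbf X$, as in [15].
- **Fixed features:** $\mathbf X$ is drawn once and used in all iterations.

The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which we do not optimize.

### 3.2 Assumptions

**Assumption 3.1.** The entries of $\mathbf X$ are i.i.d. $N(0,1)$.

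**Assumption 3.2.** The labels are $y_{ij}=\alpha_i\,p_j(\mathbf u_i)$, where $\alpha_i>0$ and $p_j\ge0$ is log-concave. There is a closed convex cone $\mathcal C_j\ne\mathbb R^r$ such that $p_j=0$ outside $\mathcal C_j$ and
$$p_j(\mathbf u+\mathbf v)\ge p_j(\mathbf u)\qquad\text{for all }\mathbf u\in\mathbb R^r,\ \mathbf v\in\mathcal C_j .$$
Under the standard Gaussian law, $P_j=\mathbb Ep_j>0$. For some $q\in(0,1]$ and all $j$, we have $\mathbb Ep_j^2\le P_j^2/q$, and $p_j$ has sub-Gaussian norm at most $2P_j/q$.

Two examples satisfy this assumption.

- **One-hot labels.** Node $i$ has class $\arg\max_j\mathbf w_j^*\cdot\mathbf u_i$, for any $K\ge2$ distinct teacher rows that give every class positive probability. Then $\alpha_i=1$, $p_j$ is the indicator of the $j$-th decision cone, and $q$ is the smallest class probability.
- **ReLU teacher.** Here $\alpha_i=\|\mathbf a_i\|$, $p_j(\mathbf u)=\sigma(\mathbf w_j^*\cdot\mathbf u)$, $\mathcal C_j$ is a half-space, and $q=1/4$.

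Let $\mathbf W^\circ$ be the minimizer of $L$, which is unique by Theorem 1. Put $c_q=10^{-6}q$.

**Assumption 3.3.** Each initial row satisfies $1\le\|\mathbf w_{0,j}\|/\|\mathbf w_j^\circ\|\le R$ and $\cos\angle(\mathbf w_{0,j},\mathbf w_j^\circ)\ge-c_q/2$.

Meeting this assumption requires no knowledge of $\mathbf W^\circ$ (Lemma 8). A Gaussian initialization of sufficient variance meets it with probability at least $1-3Ke^{-cq^2r}$. For one-hot labels, it also holds in every dimension if row $j$ is a large enough multiple of the aggregated feature of any one node of class $j$.

**Definition 1.** The *fidelity* and the *heterogeneity* of the sampler are
$$\bar\rho=\frac{\mathbb E[\alpha_i\,\mathbf a'\cdot\mathbf a_i/\|\mathbf a_i\|]}{\mathbb E[\alpha_i\|\mathbf a'\|]}\in(0,1],\qquad \chi=\max_{(i,\mathbf a')}\max\Big\{\frac{\|\mathbf a'\|^2}{\Gamma},\frac{\alpha_i\|\mathbf a'\|}{\mathbb E[\alpha_i\|\mathbf a'\|]}\Big\}.$$
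Full-graph training has $\bar\rho=1$. Uniform neighbor sampling has $\bar\rho\ge\sqrt{\beta/d}$ (Lemma 1).

## 4 THEORETICAL ANALYSIS

### 4.1 Convergence

**Loss expression under sampling.** On the unit sphere, neighbor sampling has the same effect as replacing the ReLU gate by a smoothed gate $f$. The proofs use only that $f$ is monotone, symmetric and concave on $(0,\infty)$. These properties survive any mixture of degrees (Appendix B.1).

**Angular inequality.** We first show that an optimal row lies both in $\mathcal C_j$ and in its dual cone. We then use log-concavity to show that the gradient rotates every direction in a cap slightly larger than a hemisphere toward this row. The resulting inequality (Lemma 4) has an absolute constant and takes the place of the Polyak–Łojasiewicz condition in [15].

*4.1.1 Convergence results.* We state the rates for one-hot labels and $\epsilon\le q$. The formal statements are in Appendix B.3.

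**Informal Theorem 1.** (Landscape). *For every graph and sampler, $L$ has exactly one local minimizer.*

**Informal Theorem 2.** (Convergence of Full-graph Training). *GD satisfies $L(\mathbf W_T)\le\min L+\epsilon^2$ after $T=O(\log(R/\epsilon))$ iterations. With fixed features, this holds with high probability once $N\ge\tilde\Omega(dr\chi^2/(q\epsilon)^2)$.*

**Informal Theorem 3.** (Convergence of Mini-batch Training). *For all $b$ and $\beta$, SGD with uniform neighbor sampling satisfies $L(\mathbf W_T)\le\min L+\epsilon^2$ with high probability after*
$$T=O\Big(\log R+\sqrt{d/\beta}\,\log\frac1\epsilon\Big)+\tilde O\Big(\frac{M^2d}{b\beta\epsilon^2}\Big)$$
*iterations. With expected features, $M=3\chi/\sqrt q$. With fixed features, $M=\tilde O(\chi(r+d)/q)$, and the requirement on $N$ grows by a factor $d/\beta$.*

**Takeaway 4.1.** A small fan-out size changes the expected loss but never creates a spurious local minimum.

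**Takeaway 4.2.** With the learning rate scaled by $1/\Gamma$ and $M$ held fixed, the iteration bound improves with both $b$ and $\beta$. The batch size reduces only the noise term, while the fan-out size reduces both terms.

*4.1.2 Discussion.* The following claims are proved in Appendix B.4.

**Discussion 4.1: The realizable case.** In the setting of [15], suitably scaled steps make the iterates independent of $b$ and $\beta$, and $O(\log(rK/\epsilon))$ iterations suffice. In that model, $b$ and $\beta$ act only through the effective learning rate. This special case reduces to the familiar single-neuron problem, and the new content of our theorems lies outside it.

**Discussion 4.2: Classification accuracy.** If the argmax teacher has orthonormal rows, then $\mathbf W^\circ$ almost surely classifies every node correctly under full-neighborhood inference, even when training uses $\beta=1$.

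**Discussion 4.3: Convexity of the classes.** If a class is a union of two convex cones, a spurious local minimum can appear already for $r=2$.

## 5 FUTURE WORK

**Richer models.** We treat one layer, Gaussian features and noiseless labels. Hidden layers, bias terms and label noise remain open.

**Sharper rates.** We prove no lower bounds and have not optimized the dependence on $q$, $r$ and $d$. Our guarantee for Gaussian initialization is informative only when $r\gtrsim q^{-2}\log K$.

## 6 CONCLUSION

The convergence theorem for one-layer ReLU GNNs does not need realizability. On the one-hot labels of an argmax teacher, both training approaches reach the global minimum of their expected loss, at every batch size and fan-out size.

## REFERENCES

[1] P. Awasthi, A. Das, S. Gollapudi. 2021. A convergence analysis of gradient descent on graph neural networks. *NeurIPS*.

[2] P. Awasthi, A. Tang, A. Vijayaraghavan. 2022. Agnostic learning of general ReLU activation using gradient descent. arXiv:2208.02711.

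[3] R. Barlow, A. Marshall. 1964. Bounds for distributions with monotone hazard rate, I. *Ann. Math. Statist.* 35.

[4] W. Cong, M. Ramezani, M. Mahdavi. 2021. On the importance of sampling in training GCNs. arXiv:2103.02696.

[5] I. Diakonikolas, D. Kane, N. Zarifis. 2020. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. arXiv:2006.16200.

[6] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. 2022. Learning a single neuron with adversarial label noise via gradient descent. *COLT*.

[7] H. Finner. 1992. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

[8] S. Frei, Y. Cao, Q. Gu. 2020. Agnostic learning of a single neuron with gradient descent. arXiv:2005.14426.

[9] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. 2015. A tail bound for read-k families of functions. *Random Struct. Algorithms* 47.

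[10] S. Goel, S. Karmalkar, A. Klivans. 2019. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. arXiv:1911.01462.

[11] B. Grünbaum. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10.

[12] G. Hardy, J. Littlewood, G. Pólya. 1934. *Inequalities*. Cambridge University Press.

[13] S. M. M. Kalan, M. Soltanolkotabi, A. S. Avestimehr. 2019. Fitting ReLUs via SGD and quantized SGD. arXiv:1901.06587.

[14] B. Li, M. Li, D. Wu, T. Wang. 2026. Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics. arXiv:2610.42118.

[15] M. Liu, D. Zheng, J. Su, C. Wu. 2025. Full-graph vs. mini-batch training: Comprehensive analysis from a batch size and fan-out size perspective [Experiment, Analysis & Benchmark]. Manuscript.

[16] M. Liu, D. Zheng, J. Su, C. Wu. 2026. Revised version of [15]. *ICLR*; arXiv:2601.22678.

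[17] I. Pinelis. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

[18] A. Prékopa. 1973. On logarithmic concave measures and functions. *Acta Sci. Math.* 34.

[19] A. Saumard. 2019. Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. *Bernoulli* 25.

[20] B. Şimşek, A. Bendjeddou, W. Gerstner, J. Brea. 2023. Should under-parameterized student networks copy or average teacher weights? arXiv:2311.01644.

[21] M. Soltanolkotabi. 2017. Learning ReLUs via gradient descent. *NeurIPS*.

[22] C. Stein. 1986. *Approximate Computation of Expectations*. IMS.

[23] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[24] C. Wang, A. Vialle, R. Vaysse, T. Bonald. 2026. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480.

[25] G. Yehudai, O. Shamir. 2020. Learning a single neuron with gradient methods. *COLT*.

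[26] S. Zhang, M. Wang, S. Liu, P.-Y. Chen, J. Xiong. 2020. Fast learning of graph neural networks with guaranteed generalizability: One-hidden-layer case. arXiv:2006.14117.

## A NOTATIONS

The loss and the updates separate over the rows of $\mathbf W$. We therefore fix a row and drop the index $j$ until Appendix B.3, except in Lemmas 7 and 8.

| Symbol | Meaning |
|---|---|
| $p,\ \mathcal C,\ P$ | Label function, its cone, its Gaussian mean |
| $\varphi,\ \Phi,\ \varphi_0$ | Standard normal density, distribution function, and $\varphi(0)$ |
| $\mathbf z$ | $\mathbf X^\top\mathbf a'/\lVert\mathbf a'\rVert$ |
| $\rho$ | Cosine between $\mathbf a'$ and $\mathbf a_i$, which lies in $(0,1]$ |
| $B,\ A$ | $B=\sqrt2\,\mathbb E[\alpha_i\lVert\mathbf a'\rVert]$ and $A=\bar\rho B$ |
| $\hat{\mathbf w}$ | $\mathbf w/\lVert\mathbf w\rVert$ |
| $c_1$ | $1/128$ |

## B PROOF FROM SECTION 4

We repeatedly use Prékopa's theorem, that marginals of log-concave functions are log-concave [18]. We also use Chebyshev's association inequality, that two nondecreasing functions of a real random variable have nonnegative covariance [12].

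### B.1 Expressions for Loss and Gradients

Given the draw, $\mathbf z=\rho\mathbf u_i+\sqrt{1-\rho^2}\,\mathbf u'$, where $\mathbf u_i$ and $\mathbf u'$ are independent standard Gaussian vectors. Expanding the square gives
$$L(\mathbf w)=L(0)+\tfrac\Gamma2\|\mathbf w\|^2-H(\mathbf w),\qquad H(\mathbf w)=\mathbb E\big[\alpha_i\|\mathbf a'\|\,p(\mathbf u_i)\,\sigma(\mathbf z\cdot\mathbf w)\big].\tag{1}$$
The function $H$ is nonnegative, convex, positively homogeneous, differentiable away from $0$, and not identically zero.

Let $g$ and $\mathbf u$ be standard Gaussian in $\mathbb R$ and $\mathbb R^r$. On the unit sphere, $H$ coincides with the convex function
$$\tilde H(\mathbf w)=\mathbb E[p(\mathbf u)\Psi(\mathbf u\cdot\mathbf w)],\qquad\Psi(x)=\mathbb E\big[\alpha_i\|\mathbf a'\|\,\sigma(\rho x+\sqrt{1-\rho^2}\,g)\big].$$
For $x\neq0$ we have $\Psi'(x)=Af(x)$, where $f$ is a convex combination of the functions $\Phi(\rho x/\sqrt{1-\rho^2})$. For $\rho=1$, this function is read as the unit step with value $1/2$ at $0$. Hence:

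> $f:\mathbb R\to[0,1]$ is nondecreasing, $f(x)+f(-x)=1$, and $f$ is smooth and concave on $(0,\infty)$.

The identity $\mathbb E(x+\tau g)_+=x\Phi(x/\tau)+\tau\varphi(x/\tau)$ and the rotation invariance of the Gaussian give
$$0\le\Psi(x)-Axf(x)\le\varphi_0B,\qquad\mathbb E\Psi(g)=\varphi_0B.\tag{2}$$
For $\mathbf w\ne0$,
$$\nabla\tilde H(\mathbf w)=A\,G(\mathbf w),\qquad G(\mathbf w)=\mathbb E[p(\mathbf u)f(\mathbf u\cdot\mathbf w)\,\mathbf u].$$
Since $H$ and $\tilde H$ have the same tangential derivatives on the sphere,
$$\nabla H(\mathbf w)=H(\hat{\mathbf w})\hat{\mathbf w}+A(\mathbf I-\hat{\mathbf w}\hat{\mathbf w}^\top)G(\hat{\mathbf w}).\tag{3}$$

### B.2 Lemmas

**Lemma 1.** *Uniform neighbor sampling has $\bar\rho\ge\sqrt{\beta/d}$.*

*Proof.* Fix $i$, and let $\mathbf a_S$ be the restriction of $\mathbf a_i$ to the retained nodes. Each entry is retained with probability at least $\beta/d$, so
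$$\mathbb E[\mathbf a_S\cdot\mathbf a_i]=\mathbb E\|\mathbf a_S\|^2\ge(\mathbb E\|\mathbf a_S\|^2)^{1/2}\,\mathbb E\|\mathbf a_S\|\ge\sqrt{\beta/d}\,\|\mathbf a_i\|\,\mathbb E\|\mathbf a_S\|.$$
Multiply by $\alpha_i/\|\mathbf a_i\|$ and by the rescaling factor, and average over $i$. ∎

The next lemma collects known facts. Part (a) goes back to [3, 11], and part (b) is a bound on the Stein kernel [19, 22]. We include the short proofs.

**Lemma 2.** *(a) If $t$ has a log-concave density and mean $m$, then $\Pr(t\ge m)>1/3$. If also $t\ge0$, then $\mathbb E[t\mathbf 1_E]\ge m/18$ for every event $E$ of probability at least $1/3$.*

*(b) If $v$ has mean zero and density $\psi\varphi$ with $\psi$ log-concave, then $\mathbb E[vF(v)]\le\mathbb EF'(v)$ for every nondecreasing Lipschitz $F$.*

*Proof.* (a) The function $Q(x)=-\log\Pr(t>x)$ is convex, and $Q(t)$ is standard exponential. Jensen's inequality gives $Q(m)\le1$, which is the first claim. If $t\ge0$, then $Q(0)=0$, so $\Pr(t\le x)\le Q(x)\le x/m$ on $[0,m]$. Hence
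$$\mathbb E[t\mathbf 1_E]\ge\int_0^{m/3}(1/3-x/m)\,dx=m/18.$$

(b) Since $v$ is centered, $\mathbb E[vF(v)]=\int F'(x)\,\mathbb E[v\mathbf 1_{v>x}]\,dx$. It suffices to show $\mathbb E[v\mathbf 1_{v>x}]\le\psi(x)\varphi(x)$.

The function $\psi$ is nonincreasing on $[x,\infty)$ or nondecreasing on $(-\infty,x]$. In the first case, its restriction to $[x,\infty)$ is a mixture of indicators of intervals $[x,x']$, with total weight at most $\psi(x)$. The bound follows from $\int_x^{x'}v\varphi(v)dv\le\varphi(x)$. In the second case, apply the mirrored argument to $\mathbb E[v\mathbf 1_{v>x}]=\mathbb E[-v\mathbf 1_{v\le x}]$. ∎

In Lemmas 3 and 4, $\mathbf e$ is any unit vector with $G(\mathbf e)=\lambda\mathbf e$ and $\lambda>0$.

**Lemma 3.** *We have $\mathbf e\in\mathcal C$, and $\mathbf e\cdot\mathbf u\ge0$ for all $\mathbf u\in\mathcal C$. Moreover,*
$$\lambda\ge\varphi_0P,\qquad H(\mathbf e)\ge\varphi_0BP,\qquad\mu:=A\lambda/H(\mathbf e)\in[\bar\rho/2,1].$$

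*Proof.* The vector $G(\mathbf e)$ is an integral of vectors in $\mathcal C$, so $\mathbf e\in\mathcal C$.

Suppose $\mathbf e\cdot\mathbf v<0$ for some $\mathbf v\in\mathcal C$. Since $P>0$, the cone has nonempty interior, and we may take $\mathbf v$ in the interior. Then $\mathbf v'=\mathbf v+|\mathbf e\cdot\mathbf v|\mathbf e$ is an interior point orthogonal to $\mathbf e$. The cone lies in some half-space $\{\mathbf n\cdot\mathbf u\ge0\}$, and $\mathbf n\cdot\mathbf v'>0$.

On every line parallel to $\mathbf v'$, the function $p(\mathbf u)f(\mathbf u\cdot\mathbf e)$ is therefore nondecreasing, and it vanishes far in the negative direction. Its first Gaussian moment along the line is strictly positive unless it vanishes on the whole line. As $G(\mathbf e)\neq0$, we obtain $\mathbf v'\cdot G(\mathbf e)>0$. This contradicts $\mathbf v'\perp\mathbf e$.

Thus $p$ is nondecreasing in $t=\mathbf u\cdot\mathbf e$ and vanishes for $t<0$. Association under the half-normal law gives $\lambda=\mathbb E[pf(t)t]\ge\frac12\mathbb E[pt]\ge\varphi_0P$. Association under the normal law gives $H(\mathbf e)\ge P\,\mathbb E\Psi(g)=\varphi_0BP$. Finally, (2) gives $A\lambda\le H(\mathbf e)\le A\lambda+\varphi_0BP\le2B\lambda$. ∎

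**Lemma 4.** (Angular inequality). *If $\mathbf w$ is a unit vector with $\gamma=\mathbf w\cdot\mathbf e\ge-c_q$, then*
$$G(\mathbf w)\cdot(\mathbf e-\gamma\mathbf w)\ge c_1\lambda(1-\gamma).$$

*Proof.* Write $\mathbf w=\gamma\mathbf e+s\mathbf e'$, where $\mathbf e'\perp\mathbf e$ is a unit vector, $\gamma=\cos\theta$ and $s=\sin\theta\ge0$. In this proof we use the coordinates
$$t=\mathbf u\cdot\mathbf e,\qquad v=\mathbf u\cdot\mathbf e',\qquad x=\gamma t+sv,\qquad y=st-\gamma v.$$
Note that $t=\gamma x+sy$. The left side of the claim equals $sJ(\theta)$, where $J(\theta)=\mathbb E[p\,f(x)\,y]$. Steps 1–4 show that
$$J(\theta)\ge\lambda s/72\qquad\text{for }0<\theta<\pi/2.\tag{4}$$

*Step 1: Change of measure.* Let $\bar p(t,v)=\mathbb E[p\mid t,v]$ and $P_f=\mathbb E[pf(t)]$. Let $\nu$ be the law on $\{t>0\}$ with density $\bar p(t,v)f(t)\varphi(t)\varphi(v)/P_f$.

The function $\bar p$ is log-concave and nondecreasing in $t$, and $f$ is log-concave on $(0,\infty)$. Hence, under $\nu$, $t$ is log-concave, and the density of $v$ is $\varphi$ times a log-concave function. The equation $G(\mathbf e)=\lambda\mathbf e$ gives $\mathbb E_\nu v=0$ and $\mathbb E_\nu t=\lambda/P_f$. Also,
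$$J=P_f\,\mathbb E_\nu\Theta,\qquad\Theta(t,v)=f(x)y/f(t).$$

*Step 2: $\partial_t\Theta\ge s/4$ wherever $x>0$.* On $(0,\infty)$, the function $\ell=f'/f$ is nonnegative and nonincreasing. Concavity gives $tf'(t)\le f(t)-\frac12\le f(t)/2$, so $\ell(t)\le1/(2t)$. We have
$$\partial_t\Theta=\frac{f(x)}{f(t)}\,(s+I),\qquad I=y\,(\gamma\ell(x)-\ell(t)).$$

- If $y\le0$, then $t\le x$, so $I\ge0$.
- If $y>0$ and $x\le t$, then $y\le t/s$, so $I\ge-y(1-\gamma)\ell(t)\ge-(1-\gamma)/(2s)$.
- If $y>0$ and $x>t$, then $sy\le(1-\gamma)t$, so $I\ge-y\ell(t)\ge-(1-\gamma)/(2s)$.

Since $1-\gamma\le s^2$ and $f(x)/f(t)\ge1/2$, the claim follows.

*Step 3: A monotone minorant.* The case $x<0$ occurs only for $v<0$ and $t<t_0:=s|v|/\gamma$. In that region set
$$\tilde\Theta=f(x)\Big(\frac{st}{f(t)}+\frac{\gamma|v|}{f(t_0)}\Big),$$
and elsewhere set $\tilde\Theta=\Theta$. Then $\tilde\Theta\le\Theta$. Since $t/f(t)$ is nondecreasing, so is $\tilde\Theta$ on $(0,t_0)$, and any jump at $t_0$ is upward. Together with Step 2, this shows that
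$$\Xi=\tilde\Theta-\tfrac s4\,t\,\mathbf 1_{v\ge0}$$
is nondecreasing in $t>0$ for every $v$.

For $0<t<t_0$ we have $f(x)\le1/2$. Concavity gives $f(t)\ge\frac12(1-t/t_0)+(t/t_0)f(t_0)$, and hence $1-f(t)/f(t_0)\le\frac12(1-t/t_0)$. For $v<0$ it follows that
$$\int_0^\infty(\Theta-\tilde\Theta)f(t)\varphi(t)\,dt=\gamma|v|\int_0^{t_0}f(x)\Big(1-\frac{f(t)}{f(t_0)}\Big)\varphi(t)\,dt\le\frac{s\varphi_0v^2}{8}.\tag{5}$$

*Step 4: Averaging.* The function
$$F(v)=\int_0^\infty f(\gamma t+sv)\varphi(t)\,dt=\int_{sv/\gamma}^\infty f(\gamma t)\varphi(t-sv/\gamma)\,dt$$
is nondecreasing and Lipschitz. Differentiating the second form gives, for almost every $v$,
$$\int_0^\infty f(x)y\,\varphi(t)\,dt=s\varphi_0f(sv)+\gamma\,(F'(v)-vF(v)).\tag{6}$$

Let $Z_f=\int_0^\infty f\varphi$. Given $v$, the law of $t$ under $\nu$ has a nondecreasing density with respect to $f\varphi/Z_f$. Association, (5), (6) and $\int_0^\infty tf\varphi\le\varphi_0$ yield
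$$Z_f\,\mathbb E_\nu[\Xi\mid v]\ge s\varphi_0\Big(f(sv)-\frac{v^2}{8}\mathbf 1_{v<0}-\frac14\mathbf 1_{v\ge0}\Big)+\gamma\,(F'(v)-vF(v)).$$

Let $\pi_+=\nu(v\ge0)$, which exceeds $1/3$ by Lemma 2(a). By Lemma 2(b), the last term has nonnegative mean. The same lemma applied to $\min(v,0)$ gives $\mathbb E_\nu[v^2\mathbf 1_{v<0}]\le1-\pi_+$. Therefore
$$Z_f\,\mathbb E_\nu\Xi\ge s\varphi_0\Big(\frac{\pi_+}2-\frac{1-\pi_+}8-\frac{\pi_+}4\Big)=\frac{s\varphi_0(3\pi_+-1)}8\ge0.$$
Lemma 2(a) now gives $J\ge\frac s4P_f\,\mathbb E_\nu[t\mathbf 1_{v\ge0}]\ge\lambda s/72$, which is (4).

*Step 5: Beyond the hemisphere.* Let $|\theta-\theta'|=\tau\le1$. On each circle $t^2+v^2=\text{const}$, the function $f(x_\theta)$ has total variation at most 2. The mean of $|f(x_\theta)-f(x_{\theta'})|^2$ on the circle is thus at most $\tau/\pi$. Since $y_\theta^2\le t^2+v^2$ and $\|y_\theta-y_{\theta'}\|_{L^2}\le\tau$, Cauchy–Schwarz and Lemma 3 give
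$$|J(\theta)-J(\theta')|\le2\sqrt\tau\,\|p\|_{L^2}\le\frac{2\lambda}{\varphi_0}\sqrt{\tau/q}.$$

In particular, (4) extends to $\theta=\pi/2$. This proves the lemma for $\gamma\ge0$, because then $s^2\ge1-\gamma$. If $-c_q\le\gamma<0$, then $\theta-\pi/2\le1.1c_q$, so $J\ge(1/72-0.0053)\lambda\ge\lambda/120$. The lemma follows because $s/(1-\gamma)\ge120/128$ in this range. ∎

**Normalization.** For Lemmas 5–7, suppose in addition that $\mathbf e$ maximizes $H$ on the unit sphere. The proof of Theorem 1, which uses only Lemmas 3 and 4, shows that $\mathbf e=\hat{\mathbf w}^\circ$ has all these properties and that $\|\mathbf w^\circ\|=H(\mathbf e)/\Gamma$.

Divide $\mathbf w$ by $\|\mathbf w^\circ\|$ and $L$ by $\Gamma\|\mathbf w^\circ\|^2$. In these units the minimizer is $\mathbf e$, $H(\mathbf e)=1$, $\nabla L(\mathbf w)=\mathbf w-\nabla H(\mathbf w)$, and the learning rate is $\eta$. Write
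$$\varrho=\|\mathbf w\|,\qquad\gamma=\hat{\mathbf w}\cdot\mathbf e,\qquad D(\mathbf w)=\|\hat{\mathbf w}-\mathbf e\|,\qquad S(\mathbf w)=\varrho(1+\gamma).$$
Define $\mathcal G=\{\varrho\ge c_1/4,\ \gamma\ge-c_q\}$ and $\mathbf w^+=\mathbf w-\eta\nabla L(\mathbf w)$.

**Lemma 5.** (One exact step). *If $\mathbf w\in\mathcal G$ and $\eta\le c_1^2/16$, then*

*(a) $D(\mathbf w^+)^2\le\big(1-\frac{c_1\eta\mu}{2\max(\varrho,1)}\big)D(\mathbf w)^2$;*

*(b) $(1-\eta)\varrho+\eta(1-D(\mathbf w)^2/2)\le\|\mathbf w^+\|\le(1-\eta)\varrho+\eta$;*

*(c) $S(\mathbf w^+)\ge(1-\eta)S(\mathbf w)+\eta c_1$.*

*Proof.* Write $\nabla H(\mathbf w)=h\hat{\mathbf w}+\mathbf g$ with $\mathbf g\perp\hat{\mathbf w}$, and note that $D^2=2(1-\gamma)$. Convexity of $\tilde H$ at $\mathbf e$ gives $h\ge1-\mu D^2/2$. Since $\nabla H(\mathbf w)\cdot\mathbf v\le H(\mathbf v)\le\|\mathbf v\|$ for all $\mathbf v$, we have $h^2+\|\mathbf g\|^2\le1$. Hence $\|\mathbf g\|^2\le2(1-h)\le\mu D^2$. Lemma 4 and (3) give $\mathbf g\cdot\mathbf e\ge c_1\mu D^2/2$.

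Now $\mathbf w^+=\varrho'\hat{\mathbf w}+\eta\mathbf g$ with $\varrho'=(1-\eta)\varrho+\eta h$. Together with $\|\nabla H\|\le1$, this gives (b).

For (a), the number $\tau=\eta/\varrho'$ lies in $[\eta/\max(\varrho,1),\,c_1/2]$. Projection onto the unit ball is nonexpansive, so
$$D(\mathbf w^+)^2\le\|\hat{\mathbf w}+\tau\mathbf g-\mathbf e\|^2\le(1-c_1\tau\mu+\tau^2\mu)D^2\le(1-c_1\tau\mu/2)D^2.$$

For (c), use $h\ge0$ and $1+\gamma\ge c_1$ to obtain
$$S(\mathbf w^+)\ge\varrho'(1+\gamma)+\eta\,\mathbf g\cdot\mathbf e\ge(1-\eta)S+\eta c_1(h+\mu D^2/2)\ge(1-\eta)S+\eta c_1.\qquad∎$$

For $\epsilon,\delta\in(0,1)$, set $\xi=c\min\{\epsilon,q\}/\log(3R)$.

**Lemma 6.** (Inexact steps). *Let $\mathbf w_0$ satisfy Assumption 3.3, and let $\mathbf w_{k+1}=\mathbf w_k-\eta\mathbf g_k$. Suppose that, given the past, $\mathbf g_k$ is an average of $b$ independent vectors of norm at most $M(1+\varrho_k)$, and that its mean $\bar{\mathbf g}_k$ satisfies*
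$$\|\bar{\mathbf g}_k-\nabla L(\mathbf w_k)\|\le\zeta(1+\varrho_k),\qquad\zeta=c\bar\rho\xi,$$
*whenever $\mathbf w_k\ne0$. Let $\Lambda\ge\log(3T/\delta)$. If*
$$\eta\le c\min\Big\{1,\frac{b\bar\rho\xi^2}{M^2\Lambda^2}\Big\},\qquad T\ge\frac C\eta\Big(\log R+\frac1{\bar\rho}\log\frac3\epsilon\Big),\tag{7}$$
*then $\|\mathbf w_T-\mathbf e\|\le\epsilon$ with probability at least $1-\delta$. If $\mathbf g_k=\bar{\mathbf g}_k$ for all $k$, then $\eta\le c$ suffices and the conclusion is deterministic.*

*Proof.* We track the three functions
$$F_1=\sqrt{D^2+\xi^2}-\xi,\qquad F_2=\log(c_1/S),\qquad F_3=\log\varrho.$$
On $\{\gamma\ge-1/2\}$, their gradients have norm at most $C/\varrho$, and their Hessians have norm at most $C/(\xi\varrho^2)$.

*Step 1: Accumulated error.* A sum of $b$ independent centered vectors of norm at most 1 has norm above $x$ with probability at most $2e^{-x^2/(2b)}$ [17]. Put $\sigma_b=6M\sqrt{\Lambda/b}$. Then $\|\mathbf g_k-\bar{\mathbf g}_k\|\le\sigma_b(1+\varrho_k)$, except with conditional probability at most $\delta/(2T^2)$.

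Let $\mathbf n_k$ equal $\mathbf g_k-\bar{\mathbf g}_k$ when this bound holds, and $0$ otherwise. By Cauchy–Schwarz, its conditional mean has norm at most $\sigma_b(1+\varrho_k)/T$. For $F\in\{F_1,F_2,F_3\}$, define
$$\Delta_k=F(\mathbf w_k-\eta\bar{\mathbf g}_k-\eta\mathbf n_k)-F(\mathbf w_k^+)$$
if $\mathbf w_k\in\mathcal G$, and $\Delta_k=0$ otherwise.

For $\mathbf w_k\in\mathcal G$, Lemma 5 shows that $1+\varrho_k\le C\|\mathbf w_k^+\|$ and that $\mathbf w_k^+$ has $\gamma\ge-c_q$. By (7), $\eta(\zeta+\sigma_b)$ is small, so the derivative bounds apply between the two arguments of $F$. With $\mathbb E_k$ denoting conditional expectation, Taylor's theorem gives
$$|\mathbb E_k\Delta_k|\le C\eta(\zeta+\sigma_b/T)+C\eta^2(\zeta+\sigma_b)^2/\xi,\qquad|\Delta_k-\mathbb E_k\Delta_k|\le C\eta\sigma_b.$$

We have $\zeta\le2c\mu\xi$ and $\eta\sigma_b^2\Lambda\le72c\mu\xi^2$. Apply Azuma's inequality to the three functions and to all windows of consecutive indices below $T$. With probability at least $1-\delta$, no truncation occurs, and every window of length $m$ satisfies
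$$\Big|\sum\Delta_k\Big|\le C\eta\sigma_b\sqrt{m\Lambda}+Cc\,m\eta\mu\xi\le\xi(1+\eta\mu m).\tag{8}$$
In the deterministic case, (8) holds with $\sigma_b=0$. We work on this event.

Suppose that $Y_{k+1}\le(1-\omega_k)Y_k+\Delta_k$ for $k'\le k<k''$, with $\omega_k\in[0,1]$. The weights $\Pi_l=\prod_{l<k<k''}(1-\omega_k)$ are nondecreasing in $l$. Summation by parts and (8) give
$$Y_{k''}\le\Pi_{k'-1}Y_{k'}+\xi\Big(1+\eta\mu\sum_{l=k'}^{k''-1}\Pi_l\Big).\tag{9}$$
The same holds with $-\Delta_k$ in place of $\Delta_k$.

Steps 2 and 3 concern indices $k\le T$ up to and including the first exit from $\mathcal G$.

*Step 2: Bounds on the norm.* By Lemma 5(b), $\|\mathbf w^+\|<2$ if $\varrho<2$, and $F_3(\mathbf w^+)\le F_3(\mathbf w)-\eta/2$ otherwise. Sum from the last index $l<k$ with $\varrho_l<2$, or from $0$ if there is none. By (8),
$$\log\varrho_k\le\max\{\log2+2\xi,\ \log R-\eta k/4+\xi\}.$$
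Hence $\varrho_k\le3$ for $k\ge k_1:=\lceil4\eta^{-1}\log R\rceil$.

Lemma 5(c) and concavity of the logarithm give $F_2(\mathbf w^+)\le(1-\eta)F_2(\mathbf w)$. Since $F_2(\mathbf w_0)\le0$, inequality (9) yields $F_2(\mathbf w_k)\le2\xi$. Therefore $\varrho_k\ge S(\mathbf w_k)/2\ge c_1/4$.

*Step 3: The direction.* For $\omega\in[0,1]$ we have $\sqrt{(1-\omega)D^2+\xi^2}-\xi\le(1-\omega/2)F_1$. By Lemma 5(a), inequality (9) thus applies to $F_1$, with $\omega_k\ge c_1\eta\mu/12$ for $k\ge k_1$. The weights sum to at most $k_1+12/(c_1\eta\mu)$. As $F_1\le D\le F_1+\xi$,
$$D(\mathbf w_k)\le D(\mathbf w_0)\,e^{-c_1\eta\mu(k-k_1)_+/12}+C\xi\log(3R).$$

By the choice of $\xi$, the last term is at most $\min\{\epsilon/8,c_q/4\}$. Since $\gamma=1-D^2/2$ and $D\le2$, we get $\gamma_k\ge\gamma_0-c_q/2\ge-c_q$. So the iterates never leave $\mathcal G$. Moreover, $D(\mathbf w_k)\le\epsilon/4$ for $k\ge k_2:=k_1+\lceil C(\eta\mu)^{-1}\log(3/\epsilon)\rceil$.

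*Step 4: Convergence of the norm.* For $k\ge k_2$, Lemma 5(b) gives $F_3(\mathbf w_k^+)\le(1-\omega_k)F_3(\mathbf w_k)$, with $\omega_k=\eta/3$ if $\varrho_k\in[1,3]$ and $\omega_k=1$ if $\varrho_k<1$. It also gives $Y(\mathbf w_k^+)\le(1-\eta)Y(\mathbf w_k)$ for $Y=-F_3-\epsilon^2/16$. Two applications of (9) show that
$$|\log\varrho_T|\le Ce^{-\eta(T-k_2)/3}+\epsilon^2/16+4\xi\le\epsilon/4.$$
Therefore $\|\mathbf w_T-\mathbf e\|\le|\varrho_T-1|+D(\mathbf w_T)\le\epsilon$. ∎

In normalized units, the gradient of one draw is
$$2\chi_1(\mathbf z\cdot\mathbf w)_+\,\mathbf z-\chi_2\,\frac{p(\mathbf u_i)}P\,\mathbf 1_{\mathbf z\cdot\mathbf w>0}\,\mathbf z.\tag{10}$$
In terms of the unnormalized quantities, $\chi_1=\|\mathbf a'\|^2/\Gamma\le\chi$ and $\chi_2=\sqrt2\alpha_i\|\mathbf a'\|P/H(\mathbf e)\le3\chi$, by Lemma 3. Put $Z=C(r+d+\log(nK/\delta))$.

**Lemma 7.** (Fixed features). *Let $x\in(0,1/2]$ and $N\ge Cdx^{-2}(r\log(Z/x)+\log(K/\delta))$. With probability at least $1-\delta$ over $\mathbf X$, the following hold for all rows and all $\mathbf w\ne0$. Every vector (10) has norm at most $3\chi Z(1+\varrho)/q$. The mean of (10) over the draw is within $C\chi x(1+\varrho)/q$ of $\nabla L(\mathbf w)$.*

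*Proof.* An $m\times r$ standard Gaussian matrix has norm above $\sqrt m+\sqrt r+\tau$ with probability at most $2e^{-c\tau^2}$ [23]. Apply this to the features of each closed neighborhood, and use the sub-Gaussian bound on $p$. With probability at least $1-\delta/2$, all draws and rows satisfy $\|\mathbf z\|^2\le Z$ and $p(\mathbf u_i)/P\le\sqrt Z/q$. This proves the first claim.

Let $\hat{\mathbb E}$ average over the draw with $\mathbf X$ fixed. For unit vectors $\mathbf w,\mathbf v$, define
$$U=\hat{\mathbb E}[\chi_1(\mathbf z\cdot\mathbf w)_+\,\mathbf z\cdot\mathbf v],\qquad V=\hat{\mathbb E}\big[\chi_2\tfrac pP\mathbf 1_{\mathbf z\cdot\mathbf w>0}\,\mathbf z\cdot\mathbf v\big],\qquad V_0=\hat{\mathbb E}\big[\chi_2\tfrac pP\mathbf 1_{|\mathbf z\cdot\mathbf w|\le x^2}|\mathbf z\cdot\mathbf v|\big].$$
Each has the form $N^{-1}\sum_iQ_i$, where $Q_i$ has sub-exponential norm at most $C\chi/q$. Each row of $\mathbf X$ affects at most $d+1$ of the $Q_i$. For such a family, Finner's inequality [7] (see also [9]) states that
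$$\mathbb E\prod_ie^{\tau Q_i}\le\prod_i\big(\mathbb Ee^{(d+1)\tau Q_i}\big)^{1/(d+1)}.$$
The Chernoff bound then shows that each statistic is within $C\chi x/q$ of its mean, except with probability $2e^{-cNx^2/d}$.

Take a union bound over the rows, over $\mathbf v$ in a $\frac12$-net of the sphere, and over $\mathbf w$ in an $(x^2/Z)$-net. There are at most $K(15Z/x^2)^r$ combinations, so the failure probability is at most $\delta/2$.

Now move from a net point to any unit vector within distance $x^2/Z$.

- $U$ and $\mathbb EU=\mathbf w\cdot\mathbf v/2$ change by at most $\chi x^2$.
- $V$ changes by at most the value of $V_0$ at the net point. This is at most $C\chi x/q$, since Hölder's inequality gives $\mathbb EV_0\le C\chi x/q$.
- $\mathbb EV$ changes by at most $C\chi x/q$, again by Hölder's inequality, because the gate changes with probability at most $x^2$.

The $\frac12$-net controls vector norms up to a factor 2. Homogeneity extends the bound to all $\mathbf w\neq0$. ∎

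We return to the original units.

**Lemma 8.** (Initialization). *Let $\varrho_*^2=2\max_jL_j(0)/\Gamma$.*

*(a) If $\mathbf W_0$ has i.i.d. $N(0,\kappa^2)$ entries with $\kappa^2r\ge2\varrho_*^2$, then Assumption 3.3 holds with probability at least $1-3Ke^{-cq^2r}$, with $R=\kappa\sqrt{2r}/\min_j\|\mathbf w_j^\circ\|$.*

*(b) If $\mathbf w_{0,j}\in\mathcal C_j$ and $\|\mathbf w_{0,j}\|\ge\varrho_*$ for all $j$, then it holds with $R=\max_j\|\mathbf w_{0,j}\|/\|\mathbf w_j^\circ\|$.*

*In both cases, $\|\mathbf w_j^\circ\|\ge\varphi_0BP_j/\Gamma$.*

*Proof.* By (1), $\frac\Gamma2\|\mathbf w_j^\circ\|^2=L_j(0)-\min L_j$, so $\|\mathbf w_j^\circ\|\le\varrho_*$. In (a), $\|\mathbf w_{0,j}\|^2/(\kappa^2r)\in[1/2,2]$ except with probability $2e^{-r/16}$. The cosine is below $-c_q/2$ with probability at most $e^{-rc_q^2/8}$. Part (b) and the last claim follow from Lemma 3. ∎

### B.3 Convergence Results

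**Theorem 1.** (Landscape). *Under Assumptions 3.1 and 3.2, $L$ has exactly one local minimizer $\mathbf W^\circ$, and it is the global minimizer. Row $j$ lies in $\mathcal C_j$ and in its dual cone. In full-graph training, $\mathbf w_j^\circ=(A/\Gamma)\,\mathbb E[p_j(\mathbf u)\mathbf u]$.*

*Proof.* Fix a row. By (1), a global minimizer exists, its direction maximizes $H$ on the sphere, and $0$ is not a local minimizer. By (3), every local minimizer $\mathbf w$ satisfies $\Gamma\|\mathbf w\|=H(\hat{\mathbf w})>0$ and $G(\hat{\mathbf w})=\lambda\hat{\mathbf w}$ for some real $\lambda$.

Suppose $\lambda<0$. Convexity of $\tilde H$ gives
$$H(\mathbf v)\ge H(\hat{\mathbf w})+A\lambda(\hat{\mathbf w}\cdot\mathbf v-1)>H(\hat{\mathbf w})$$
for every unit $\mathbf v\neq\hat{\mathbf w}$. A small rotation then lowers the loss, a contradiction.

Suppose $\lambda=0$. Pairing $G(\hat{\mathbf w})$ with the normal of a half-space containing $\mathcal C$ shows that $p(\mathbf u)f(\mathbf u\cdot\hat{\mathbf w})=0$ almost everywhere. So $f$ has a zero, which forces $\rho\equiv1$ and $\Psi(x)=Axf(x)$. Then $H(\hat{\mathbf w})=0$, again a contradiction.

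Hence $\lambda>0$. By Lemma 3, the directions of any two local minimizers have nonnegative inner product. Apply Lemma 4 with one as $\mathbf e$ and the other as $\mathbf w$. The left side vanishes, so the directions coincide, and so do the norms.

In full-graph training, $f(\mathbf u\cdot\mathbf e)=1$ almost everywhere on $\mathcal C$, and $H(\mathbf e)=A\lambda$. This gives the stated formula. ∎

The conclusion of the next two theorems is
$$\|\mathbf w_{T,j}-\mathbf w_j^\circ\|\le\epsilon\|\mathbf w_j^\circ\|\ \text{ for all }j,\qquad L(\mathbf W_T)-\min L\le\epsilon^2\,(L(0)-\min L).\tag{11}$$
For one-hot labels, $L(0)=1/2$. The first part of (11) implies the second. Indeed, convexity of $H$ gives $L_j(\mathbf w)-\min L_j\le\frac\Gamma2\|\mathbf w-\mathbf w_j^\circ\|^2$, with equality at $\mathbf w=0$. Define
$$N_0=\frac{C\,d\,r\,\chi^2}{(q\bar\rho\xi)^2}\,\log\frac{nKr\chi}{\delta q\bar\rho\xi}.$$

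**Theorem 2.** (Convergence of Full-graph Training). *Under Assumptions 3.1–3.3, let $\eta\le c$ and $T\ge C\eta^{-1}\log(3R/\epsilon)$. With expected features, (11) holds. With fixed features and $N\ge N_0$, it holds with probability at least $1-\delta$.*

*Proof.* Here $\bar\rho=1$ and there is no sampling noise. With expected features the gradient is exact. With fixed features, Lemma 7, with $x$ a small multiple of $q\bar\rho\xi/\chi$, bounds its error by $\zeta(1+\varrho)$. Apply the deterministic case of Lemma 6 to each row. ∎

**Theorem 3.** (Convergence of Mini-batch Training). *Under Assumptions 3.1–3.3, take any sampler and any $b\ge1$. With expected features, put $M=3\chi/\sqrt q$. With fixed features, put $M=3\chi Z/q$ and suppose $N\ge N_0$. If $\eta$ and $T$ satisfy (7) with $\Lambda=\log(3KT/\delta)$, then (11) holds with probability at least $1-2\delta$.*

*Proof.* With expected features, the gradient is unbiased. By Cauchy–Schwarz, the mean of (10) over $\mathbf X$ has norm at most $\chi\varrho+3\chi/\sqrt q$.

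With fixed features, condition on a matrix $\mathbf X$ that satisfies Lemma 7, with $x$ as above. The lemma is uniform in $\mathbf w$, so $\mathbf W_0$ and the iterates may depend on $\mathbf X$.

In both cases, apply Lemma 6 to each row with failure probability $\delta/K$. ∎

Informal Theorem 3 follows by taking the largest $\eta$ allowed by (7) and using Lemma 1.

### B.4 Discussions

**Discussion 1: The realizable case.** In [15], teacher and student use the same sampled vectors, the teacher rows have unit norm, and $\mathbf W_0$ is standard Gaussian. Let $\Gamma_k\le1$ be the mean squared norm of the normalized aggregation vectors in batch $k$. By homogeneity, the expected loss of that batch is $\Gamma_k\bar L(\mathbf W)$, where $\bar L$ is the loss of the same teacher on a one-node graph with weight 1.

With learning rate $c/\Gamma_k$, the iterates are exactly those of GD on $\bar L$. Here $q=1/4$, $\min\bar L=0$, $\bar L(0)=K/2$ and $R=\sqrt{2r}$. Theorem 2 and Lemma 8 give loss at most $\epsilon^2$ after $O(\log(rK/\epsilon))$ iterations, with probability at least $1-3Ke^{-cr}$.

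**Discussion 2: Classification accuracy.** An orthogonal map that preserves $\mathcal C_j$ preserves $L_j$, so it fixes the unique minimizer $\mathbf w_j^\circ$. Apply this to the permutations of the other teacher rows, and to the reflection in the span of the differences of teacher rows. It follows that $\mathbf w_j^\circ$ is a multiple of $\mathbf w_j^*-K^{-1}\sum_l\mathbf w_l^*$.

The multiple is positive because $\mathbf w_j^\circ\in\mathcal C_j\setminus\{0\}$, and it is the same for all $j$ by symmetry. The largest centered score is almost surely positive, so the ReLU preserves the argmax.

**Discussion 3: Convexity of the classes.** Take full-graph training and the class $\{|u_2|\le u_1\}\cup\{|u_2|\le-u_1/2\}$ in $\mathbb R^2$. Let $\mathbf m_\pm$ be the Gaussian first moments of its two wedges. They point along $(\pm1,0)$, and $\|\mathbf m_+\|>\|\mathbf m_-\|$. Near these two directions, $H(\mathbf w)=A\,\mathbf m_\pm\cdot\mathbf w$. By (1), both points $A\mathbf m_\pm/\Gamma$ are strict local minimizers, and their losses differ.
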